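\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mb}{\bar m}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\begin{document}
\title[Worst-case rates of the discrete RSB scheme]{Replica-symmetry breaking: sharp worst-case rates of the discrete scheme for spins of unequal length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the free energy $f^K$ with $K$ hierarchies approaches the exact free energy $f$ in mean-field glasses with isotropic Gaussian pair couplings and finite-state spins of unequal length. At a fixed positive temperature the error is always $o(K^{-2})$. It is $O(K^{-\nu})$ if the lengths have a finite moment of order $\nu\in[2,4]$. We prove that these bounds are sharp, the latter in the worst-case sense, by adding impurities to the Sherrington-Kirkpatrick model at any point below the de Almeida-Thouless line in a non-zero field. The instability of the optimal discrete solutions disappears as $K\to\infty$ if the fourth moment is finite, and no lower moment suffices. Finally, with impurities of arbitrarily small concentration but unbounded length, we construct a model that has exactly the order-parameter function of the undoped one. Its discrete solutions are infinitely unstable for all large $K$, and $K^2(f-f^K)$ decays as slowly as we please.
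\end{abstract}
\maketitle

\section{Introduction}

The continuous solution of the Sherrington-Kirkpatrick (SK) model \cite{SK} is defined by a limit. Parisi \cite{Parisi} introduced free energies $f^K$ with $K$ hierarchies of replica-symmetry breaking (RSB) and let $K$ grow. Guerra and Talagrand \cite{Guerra,Talagrand} proved that the limit is the free energy $f$. The limiting order-parameter function is unique \cite{AC}. Lopatto \cite{Lopatto} has recently shown that below the de Almeida-Thouless (AT) line \cite{AT} in a non-zero field it is smooth and strictly increasing between two jumps.

Two power laws are used to describe the approach to this limit. Jani\v{s}, Kl\'{\i}\v{c} and Ringel \cite{JKR} solved the discrete scheme for all $K$ asymptotically near the AT line. They found equidistant order parameters and an instability proportional to $K^{-2}$, and concluded that the quantities of the continuous solution can be obtained as limits of the discrete ones. Expansions near the critical temperature and numerical solutions indicate that $f-f^K$ decays as $K^{-4}$ \cite{OS,ABMM}. The two exponents together underlie a theory of finite-size corrections \cite{ABMM}.

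It is tempting to attribute both laws merely to the approximation of a smooth function by a staircase. They would then extend to any model with a smooth and marginally stable order-parameter function. The standard general estimate, Lipschitz continuity of the Parisi functional \cite{Guerra}, gives only $f-f^K=O(K^{-1})$. Models in which the scheme terminates at a prescribed $K$ are known \cite{AL}, but we know of no earlier model with pair interactions in which it has been shown to converge more slowly than $K^{-4}$.

Our purpose is to find how far the two laws extend. We keep Gaussian pair interactions and let the spins have different lengths and numbers of states. We first bound the error in terms of the moments of the lengths, and show that the instability disappears as $K\to\infty$ when the fourth moment is finite (Theorem~\ref{t:upper}). We then dope the SK model, in a non-zero field below the AT line, and prove that the exponents and the moment condition are optimal (Theorems~\ref{t:lower} and~\ref{t:unstable}). Lastly we tune impurities of unbounded length so that the continuous order-parameter function does not change at all, while both laws fail (Theorem~\ref{t:exact}).

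Two old ideas guide the construction. A Potts glass with many states resembles the random energy model \cite{Derrida,GKS}, and random energy models with a spread of freezing points produce a continuous order parameter \cite{DG,BK}. In the latter models the hierarchy is built into the Hamiltonian. Here it is not.

\section{Discrete scheme for spins of unequal length}

\subsection{Hierarchical free energy and stability conditions}

A \emph{glass} is a finite or countable list of species $\tau$. A spin of species $\tau$ takes values in a finite set $V_\tau\subset\mathbb{R}^{d_\tau}$ of vectors of a common length $l_\tau>0$, and feels a field $h_\tau$. There are $\lfloor\varrho_\tau N\rfloor$ such spins, and
\begin{equation}
\mathcal{H}=-\frac1{\sqrt N}\sum_{i<j}S_i\cdot J_{ij}S_j-\sum_i h_i\cdot S_i ,
\end{equation}
where the matrices $J_{ij}$ have independent standard Gaussian entries. We call $w_\tau=\varrho_\tau l_\tau^2$ the weight of the species and require
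\[
\sum\varrho_\tau\le1,\qquad W=\sum w_\tau\le1,\qquad \sum\varrho_\tau(\ln|V_\tau|+l_\tau|h_\tau|)<\infty .
\]
The moments of the lengths are $M_\nu=\sum\varrho_\tau l_\tau^\nu$. The SK model has one species, with $V=\{\pm1\}$ and $\varrho=1$.

A \emph{profile} is the distribution function $m(q)=\mu([0,q])$ of a probability measure on $[0,1]$. It is a \emph{$K$-step} profile if $\mu$ consists of at most $K+1$ atoms. For each species let $u=u_{\tau,m}$ solve
\begin{equation}\label{e:pde}\fl\qquad
\partial_qu+\frac12\left(\Delta u+m|\nabla u|^2\right)=0,\qquad u(1,x)=\ln\sum_{S\in V_\tau}e^{\beta S\cdot(x+h_\tau)} .
\end{equation}
We omit subscripts when no confusion can arise. We put
\begin{equation}\label{e:P}
\cP(m)=\sum_\tau\varrho_\tau u_\tau(0,0)-\frac{\beta^2}2\int_0^1q\,m(q)\,dq+\frac{\beta^2}4(1-W)^2
\end{equation}
and define $f=-\beta^{-1}\min\cP$. We define $f^K$ in the same way, with the minimum taken over $K$-step profiles.

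We use the following standard facts. They are proved for Ising spins in \cite{AC,ACprop,JT}, by arguments that apply in any dimension. The spatial derivatives of $u$ are bounded and continuous. In the uniform norm they depend continuously on $m\in L^1$, and smoothly on the parameter of a segment of profiles. With $a=\beta l$ we have $|\nabla u|\le a$ and
\begin{equation}\label{e:control}\fl\qquad
u(q,x)=\max_\alpha\E\left[u\left(1,x+B_1-B_q+\int_q^1m\alpha\right)-\frac12\int_q^1m|\alpha|^2\right].
\end{equation}
Here $B$ is a Brownian motion and $\alpha$ is adapted, with $|\alpha|\le a$. In particular $u$ is convex in $x$ and in $m$, and it decreases when states are deleted from $V$.

Let $dX=m\nabla u\,dq+dB$ with $X_0=0$, and let $H=\nabla^2u$. Along $X$, It\^o's formula gives
\begin{equation}\label{e:ito}\fl
du=\frac m2|\nabla u|^2dq+\nabla u\cdot dB,\qquad d\nabla u=H\,dB,\qquad dH=-mH^2dq+\nabla H\cdot dB .
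\end{equation}
Thus $H(q,x)=\E_{q,x}[H(1,X_1)+\int_q^1mH^2]$. Let $\cC(q,x)$ be the same expression without the factor $m$. Then $\cC+\nabla u\nabla u^T$ is a martingale whose final value is the thermal average of $\beta^2SS^T$. Hence
\begin{equation}\label{e:hess}
0\le m(q)\,\cC\le H\le\cC,\qquad \tr\cC=a^2-|\nabla u|^2 .
\end{equation}
All norms of tensors are Euclidean. We introduce
\begin{equation}\label{e:gamma}\fl\qquad
\gamma_\tau(q)=a^{-2}\E|\nabla u(q,X_q)|^2,\qquad \Gamma=\sum w_\tau\gamma_\tau,\qquad \Lambda_m=1-\sum w_\tau\gamma_\tau' .
\end{equation}
The function $\gamma$ takes values in $[0,1]$, and $\gamma'=a^{-2}\E|H|^2$ takes values in $[0,a^2]$.

For two profiles $m,\mb$ we write throughout
\[
\delta=m-\mb,\qquad D(q)=\int_q^1\delta .
\]
Differentiating \eref{e:pde} along $\mb+t\delta$ we obtain
\begin{equation}\label{e:first}\fl\qquad
\partial_tu(0,0)=\frac{a^2}2\int\delta\,\gamma,\qquad
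\partial_t\cP=\frac{\beta^2}2\int\delta\,(\Gamma-q)=\frac{\beta^2}2\int G\,d(\mu-\bar\mu),
\end{equation}
where $G(q)=\int_q^1(\Gamma(s)-s)\,ds$. Thus $\cP$ is $\beta^2/2$-Lipschitz in $L^1$, and the minima above are attained. For a minimiser among all profiles, $G$ is minimal on the support of the measure.

We denote by $m^K$ any optimal $K$-step profile, and by $\Lambda_K$ the smallest value of $\Lambda_{m^K}$ at its atoms. For the SK model, $-\cP/\beta$ restricted to $K$-step profiles is the hierarchical free energy of \cite{JKR}. The parameters $\Delta\chi_l$ and $m_l$ used there are the lengths and heights of the plateaux. The $K+1$ stability conditions used there state that $\Lambda_m\ge0$ at the atoms.

It remains to identify $f$ with the free energy of $\mathcal{H}$. We use Theorem~1.1 of \cite{Chen}. It applies to identically distributed bounded vector spins with covariance $N\xi(\sigma\sigma'^T/N)$ for a class of convex $\xi$ that includes the positive multiples of $(\tr A)^2$. It states that the averaged $N^{-1}\ln Z$, with half the variance of the Hamiltonian subtracted in the exponent, tends to the infimum of the Parisi functional over increasing paths $A$ of positive semidefinite matrices. The path enters that functional only through $\nabla\xi(A)$ and $A\cdot\nabla\xi(A)-\xi(A)$.

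For finitely many species with rational concentrations we group the spins into identical blocks. Up to diagonal terms of bounded variance we then have $\xi(A)\propto(\tr A)^2$. The subtracted term is constant, and only $\tr A$ matters. The limit is the infimum of \eref{e:P} with the end point $1$ replaced by an arbitrary $T\ge1$, also in the last term. Since $\Gamma\le1$, raising $m$ to $1$ on $[1,T]$ lowers this functional, by \eref{e:first}, and turns it into $\cP$. The general case follows by truncation. Indeed, by Jensen's inequality the removal of a set of spins changes $\E\ln Z$ by at most the sum of $\ln|V_i|+\beta l_i|h_i|+\beta^2l_i^2/2$ over that set.

\subsection{General bounds on the error and on the instability}

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that for every glass, $\beta>0$ and $K\ge1$,
\begin{equation}\label{e:upper}
0\le f-f^K\le\frac{C\beta}{K^2}\sum_\tau w_\tau\min\left(1,\frac{\beta^2l_\tau^2}{K^2}\right).
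\end{equation}
In particular $f-f^K=o(K^{-2})$, and $f-f^K\le C\beta^{\nu-1}M_\nu K^{-\nu}$ for $2\le\nu\le4$. If $M_4<\infty$, then $\liminf_K\Lambda_K\ge0$.
\end{theorem}

\begin{proof}
Let $\mb$ minimise $\cP$. Cut $[0,1]$ at the points $j/n$ and at the $j/n$-quantiles of $\bar\mu$. In each resulting open interval, move the mass of $\bar\mu$ to the two extreme points of its support, preserving the mean. We obtain a profile $m$ with fewer than $6n$ atoms, all in the support of $\bar\mu$. The function $D$ vanishes at the cuts, including $0$ and $1$, and $|D|\le n^{-2}$. For $K\ge6$ we take $n=\lfloor K/6\rfloor$. For $K<6$ we treat all of $\bar\mu$ as one piece. In both cases $\|D\|_\infty\le CK^{-2}$.

The first variation of $\cP$ at $\mb$ in the direction $\delta$ vanishes, since $G$ is constant on the support of $\bar\mu$. Hence $\cP(m)-\cP(\mb)=\sum\varrho_\tau\mathcal{R}_\tau$, where $\mathcal{R}$ is the remainder of the first-order Taylor expansion of $u(0,0)$ in $t$. Since $|\int\delta\gamma|=|\int D\gamma'|\le\|D\|_\infty$ for every $t$, we have $|\mathcal{R}|\le a^2\|D\|_\infty$. To prove \eref{e:upper} it suffices to show that also
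\begin{equation}\label{e:second}
|\partial_t^2u(0,0)|\le Ca^4\|D\|_\infty^2 .
\end{equation}

We rescale $q$ by $a^2$ and $x$ by $a$. Then $a=1$, the time interval has some length $T$, and $|D|\le\kappa$, where $\kappa$ is the original $a^2\|D\|_\infty$. We write $m_t=\mb+t\delta$, $A=\nabla u$ and
\[
\cL=\partial_q+\frac12\Delta+m_tA\cdot\nabla,\qquad [F]^2=\E\int_0^T|F(q,X_q)|^2dq .
\]
We have $|A|\le1$ and $|H|\le1$. The identities $\cL|A|^2=|H|^2$ and $\cL|H|^2=|\nabla H|^2-2m_t\tr H^3$ give $[H]^2\le1$ and $[\nabla H]^2\le3$, from any starting point.

The function $v=\partial_tu$ obeys $\cL v=-\delta|A|^2/2$. Therefore $z=v-D|A|^2/2$ obeys $\cL z=-D|H|^2/2$ and vanishes at time $T$, so that $|z|\le\kappa/2$. From $\cL z^2=|\nabla z|^2-zD|H|^2$ we get $[\nabla z]\le\kappa$. Differentiating the equation for $z$ gives
\[
|\cL\nabla z|\le|H|\left(\kappa|\nabla H|+|\nabla z|\right).
\]
Thus both $[\cL\nabla z]$ and $\E\int|\cL\nabla z|$ are at most $3\kappa$. The identity $\cL|\nabla z|^2=|\nabla^2z|^2+2\nabla z\cdot\cL\nabla z$ now gives $[\nabla^2z]^2\le6\kappa^2$.

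Next, $\cL\partial_t^2u=-m_t|\nabla v|^2-2\delta A\cdot\nabla v$ and $\nabla v=\nabla z+DHA$. We integrate by parts in $q$, using $\delta=-D'$ and $D(0)=D(T)=0$:
\[\fl\qquad
\partial_t^2u(0,0)=\E\int_0^T\left\{m_t|\nabla v|^2+2D\,\cL(A\cdot\nabla z)+D^2\cL(A\cdot HA)\right\}dq .
\]
Here $[\nabla v]\le2\kappa$, and
\[\fl\qquad
|\cL(A\cdot\nabla z)|\le|\cL\nabla z|+|H||\nabla^2z|,\qquad |\cL(A\cdot HA)|\le2|H|^2+2|H||\nabla H| .
\]
By the Cauchy-Schwarz inequality each of the three terms is at most $C\kappa^2$, independently of $T$ and of the dimension. This proves \eref{e:second}. The two consequences of \eref{e:upper} follow from dominated convergence and from $\min(1,x^2)\le x^{\nu-2}$.

Now let $M_4<\infty$. Let $r_K$ be an atom of $m^K$, and pass to a subsequence along which $r_K\to r$ and $m^K\to\mb$ in $L^1$. Then $\mb$ minimises $\cP$. Since $w_\tau\gamma_\tau'\le\beta^2\varrho_\tau l_\tau^4$, we have $G_{m^K}\to G_{\mb}$ in $C^2[0,1]$. Stationarity in the masses makes $G_{m^K}$ constant on the atoms of $m^K$. Hence $G_{\mb}(r)=\int G_{\mb}\,d\bar\mu=\min G_{\mb}$. The derivative $G'=q-\Gamma$ is non-positive at $0$ and non-negative at $1$, so $G_{\mb}'(r)=0$ even if $r$ is an end point. It follows that $\Lambda_{m^K}(r_K)\to G_{\mb}''(r)\ge0$.
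\end{proof}

\subsection{Slow convergence below the de Almeida-Thouless line}

From now on we fix $\beta$ and $h>0$ strictly below the AT line, and $\mb$ denotes the unique \cite{AC} optimal profile of the SK model. It is not replica symmetric \cite{Toninelli}. Theorem~1.1 of \cite{Lopatto} then gives $0<q_-<q_+<1$ with the following properties. We have $\mb=0$ on $[0,q_-)$, $\mb(q_-)>0$, and $\mb=1$ on $[q_+,1]$. On $I=(q_-,q_+)$ the function $\mb$ is smooth, and its derivative lies between two positive constants. Unless we say otherwise, the positive constants $c,C,C_j,L_0$ depend only on $\beta$ and $h$, and $L_0\ge\beta$ is large.

We need two kinds of impurities. A \emph{frozen spin} has $V=\{1\}$ and no field, so that $u(0,0)=\frac12\beta^2\int m$ and $\gamma=1$. A \emph{Potts impurity} has no field, and its states are $p=n+1$ orthogonal vectors of length $l=a/\beta$ in $\mathbb{R}^p$. For it $\nabla u=a\pi$, where $\pi$ is a probability vector, and
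\[
\gamma=\E|\pi|^2,\qquad \cC=a^2({\rm diag}\,\pi-\pi\pi^T).
\]
We say that it is \emph{tuned} to $q_*\in I$ if $a\ge L_0$ and
\begin{equation}\label{e:tuned}
2\ln n=a^2q_*m_*^2,\qquad m_*=\mb(q_*).
\end{equation}
For a tuned impurity and $r\in I$ we put
\[
\lambda(r)=m_*\sqrt{q_*/r},\qquad \Psi_m(r)=r\lambda(r)+\frac12\int_r^1m .
\]
Thus $2\ln n=a^2\lambda(r)^2r$. In other words, $a\lambda(r)$ is the inverse freezing temperature of $n$ independent Gaussian energies of variance $r$.

An \emph{impurity glass} is a glass made of frozen spins and tuned Potts impurities. Since $l\ge1$ and $\ln p\le\ln2+a^2/2$, the only condition to check for such a list is $W\le1$. A \emph{mixture} of glasses with coefficients $\omega_j$, $\sum\omega_j=1$, is the union of their lists, with the concentrations multiplied by $\omega_j$. Its functional is $\sum\omega_j\cP_j$ up to an additive constant. An \emph{$\epsilon$-doped SK model} is a mixture of the SK model and an impurity glass with coefficients $1-\epsilon$ and $\epsilon$.

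\begin{theorem}\label{t:lower}
For every $K\ge1$ and $0<\epsilon<1$ there is an $\epsilon$-doped SK model with finitely many species, all of length at most $CK$, for which $f-f^K\ge c\,\epsilon K^{-2}$. Consequently, at the given $\beta$ and for $2\le\nu\le4$,
\[
cK^{-\nu}\le\sup\{f-f^K:\ \mbox{glasses with }M_\nu\le2\}\le CK^{-\nu}.
\]
\end{theorem}

We first estimate the free energy of one impurity, which is of order $a^2$, up to bounded terms. Let $u^\circ\le u$ be the solution of \eref{e:pde} with state $1$ deleted.

\begin{lemma}\label{l:free}
A tuned impurity satisfies $u_{\mb}(0,0)\le a^2\Psi_{\mb}(q_*)+C$. For any profile $m$ and any $r\in I$, with $\lambda=\lambda(r)$ and $b=a\lambda$,
\begin{equation}\label{e:low}\fl\qquad
u^\circ_m(r,B_r)\ge a^2\Psi_m(r)-\frac{a^2}2\int_r^{r+4/b}(m-\lambda)_++\frac{\ln Z}\lambda,\qquad \E Z^{-2}\le C,
\end{equation}
for a suitable positive random variable $Z$.
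\end{lemma}

\begin{proof}
Consider $v=m_*^{-1}\ln\sum_se^{m_*ax_s}+\frac12a^2\int_q^1\max(\mb,m_*)$. It dominates $u$ at $q=1$. It is a supersolution of \eref{e:pde}, because $\Delta v=m_*(a^2-|\nabla v|^2)$ and $|\nabla v|\le a$. Evaluating $v(0,0)$ gives the first claim.

Let $r'=r+4/b$, which is less than $1$ for large $L_0$. For $s=2,\ldots,p$ put $Y_s=n^{-1}\exp(bB_s(r')-b^2r'/2)$. Let $\E_r$ denote conditioning on the path up to time $r$, and set $Z=\E_r\max_sY_s$. The process $\exp\lambda u^\circ(q,B_q)$ has relative drift
\[
\frac12\lambda(\lambda-m)|\nabla u^\circ|^2\le\frac12\lambda a^2(\lambda-m)_+ .
\]
Keeping a single state gives $u^\circ(r',x)\ge a\max_sx_s+\frac12a^2\int_{r'}^1m$. Therefore
\[\fl\qquad
\lambda u^\circ(r,B_r)\ge\ln Z+\frac{b^2(r+r')}2+\frac{\lambda a^2}2\left(\int_{r'}^1m-\int_r^{r'}(\lambda-m)_+\right),
\]
which is the first inequality in \eref{e:low}.

Let $\iota_s$ be the indicator of $Y_s\ge1$. We have $\max_sY_s\ge\sum_sY_s\iota_s/(1+\sum_{t\ne s}\iota_t)$. Conditional independence and Jensen's inequality give $Z\ge\Sigma/(1+\Sigma)$, where $\Sigma=\sum_s\E_rY_s\iota_s$. Put $\hat Y_s=\E_rY_s$. Under the conditional law weighted by $Y_s/\hat Y_s$, the logarithm of this ratio is Gaussian with mean $2b$. Hence $2\Sigma\ge\hat\Sigma$, where
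\[
\hat\Sigma=\sum_s\hat Y_s\,\mathbf{1}\{-2b\le\ln\hat Y_s\le-b\}.
\]
Under the law weighted by $n\hat Y_s$, the variable $\ln\hat Y_s$ is a centred Gaussian of variance $b^2r$. Thus $\E\hat\Sigma\ge c$. The terms of $\hat\Sigma$ are independent and lie in $[0,e^{-b}]$. By Chernoff's bound, $\hat\Sigma\ge c/2$ outside an event of probability at most $\exp(-ce^b/8)$. On that event we use $Z\ge\hat Y_2$, the identity $\E\hat Y_2^{-4}=e^{12b^2r}$ and the Cauchy-Schwarz inequality. This bounds $\E Z^{-2}$.
\end{proof}

We say that an impurity glass has \emph{resolution} $L\ge L_0$ if three conditions hold. All its Potts impurities have $a\ge L$. The weight $w_0$ of its frozen spins is within $L^{-2}$ of $q_-$. For every interval $J\subset I$, the total weight tuned to points of $J$ is within $L^{-2}$ of $|J|$. A glass of resolution $L$ also has every smaller resolution down to $L_0$.

An example with finitely many species, which we call $\mathcal{F}_L$, is obtained as follows. Take $w_0=q_-$ and divide $I$ into equal cells of length at most $L^{-2}$. Tune one species to each midpoint, with the length of the cell as its weight and with the least $n$ for which $a\ge L$. Then $a\le2L$ and $W=q_+$.

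\begin{lemma}\label{l:stiff}
There is a constant $C_0$ such that an impurity glass of resolution $C_0K$ satisfies $\cP(m)-\cP(\mb)\ge cK^{-2}$ for every $K$-step profile $m$.
\end{lemma}

\begin{proof}
Let the resolution be $L$. Choose $\eta=C_1/L$ so that $4/b\le\eta$ in Lemma~\ref{l:free}, and put $d=8\eta$ and $\|\delta\|=\int_I|\delta|$. We define
\[
e(r)=\int_r^{r+\eta}\left(|\delta|\mathbf{1}_I+\mathbf{1}_{[q_+,1]}\right),\qquad\mbox{so that}\quad\int_Ie\le\eta\|\delta\|+\eta^2 .
\]
Let $r\in I$ with $|r-q_*|\le d$. The functions $\lambda$ and $\mb$ are Lipschitz on $I$ and agree at $q_*$. Hence the integral in \eref{e:low} is at most $e(r)+C\eta^2$. For the same reason $\Psi_{\mb}'=(\lambda-\mb)/2$ gives $|\Psi_{\mb}(r)-\Psi_{\mb}(q_*)|\le C\eta^2$. We also have $\Psi_m-\Psi_{\mb}=D/2$ and $u_m(0,0)\ge\E u_m^\circ(r,B_r)$. Lemma~\ref{l:free} therefore yields
\[\fl\qquad
\frac{u_m(0,0)-u_{\mb}(0,0)}{a^2}\ge\frac{F(q_*)}2-C\eta^2,\qquad F(q)=\max_{r\in\{q,\,q\pm d\}\cap I}\left[D(r)-e(r)\right].
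\]
The function $F$ and its total variation are bounded uniformly in $m$. When we sum over the species we may thus replace their weights by Lebesgue measure on $I$, at a cost $CL^{-2}$. Using $\int_0^1q\,\delta=\int_0^1D$ we get
\begin{equation}\label{e:sum}\fl\qquad
\frac2{\beta^2}\left[\cP(m)-\cP(\mb)\right]\ge q_-D(0)+\int_IF-\int_0^1D-C\eta^2\ge\int_I(F-D)-C\eta^2 .
\end{equation}
The last step uses $\delta\ge0$ on $[0,q_-)$ and $\delta\le0$ on $[q_+,1]$.

Since $m$ increases and $\mb$ is Lipschitz on $I$, we have, whenever the points lie in $I$,
\[\fl\quad
D(q-d)-D(q)\ge d\,\delta(q-d)-Cd^2,\qquad D(q+d)-D(q)\ge-d\,\delta(q+d)-Cd^2 .
\]
We use $\max(0,x,y)\ge(x_++y_+)/2$ and integrate over $q$:
\[
\int_I(F-D)\ge\frac d2\left(\|\delta\|-2d\right)-Cd^2-3\int_Ie\ge\eta\|\delta\|-C\eta^2 .
\]
A $K$-step profile has at most $K+2$ plateaux in $I$. Since $\mb'\ge c$, a plateau of length $x$ contributes at least $cx^2/4$ to $\|\delta\|$. Thus $\|\delta\|\ge c/K$, and the right-hand side of \eref{e:sum} is at least $c/(KL)-C/L^2$. We take $L=C_0K$ with $C_0$ large.
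\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We dope with $\mathcal{F}_{C_0K}$. Since $\mb$ minimises the SK functional, Lemma~\ref{l:stiff} gives
\[
\beta(f-f^K)\ge\cP(m^K)-\cP(\mb)\ge c\,\epsilon K^{-2}.
\]
The doped model has $M_\nu\le1+\epsilon(CK)^{\nu-2}$ with $C\ge1$. The choice $\epsilon=\frac12(CK)^{2-\nu}$ gives the lower bound on the supremum. The upper bound is Theorem~\ref{t:upper}.
\end{proof}

\subsection{Divergent instability of the discrete solutions}

We next show that the fourth moment in the last statement of Theorem~\ref{t:upper} cannot be replaced by a lower one.

\begin{theorem}\label{t:unstable}
For all sufficiently small $\epsilon>0$ there is an $\epsilon$-doped SK model with $M_\nu<\infty$ for every $\nu<4$, and with $\Lambda_K=-\infty$ for all large $K$.
\end{theorem}

We use a cavity argument in which one state of the impurity is removed. For any profile let
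\[
y=ax_1+\frac{a^2}2\int_q^1m-u^\circ,\qquad \zeta=u-u^\circ\ge y_+ .
\]
Let $\Prob^\circ$ be the law of the diffusion with drift $m\nabla u^\circ$. Under it $X_1$ is a Brownian motion independent of $U_q=u^\circ(q,X_q)$. The drift is non-negative and $u^\circ$ increases in each coordinate, so $U_q\ge u^\circ(q,B_q)$. For $k\ge0$ we set
\begin{equation}\label{e:Q}\fl\qquad
Q(q,k)=p\,\E^\circ e^{ky}=p\exp\left[\frac{a^2}2\left(k^2q+k\int_q^1m\right)\right]\E^\circ e^{-kU_q}.
\end{equation}

\begin{lemma}\label{l:cavity}
At any time $0<q<1$, and for any function $\phi\ge0$,
\begin{eqnarray}
e^{y-\zeta}\le\pi_1\le e^{m(q)(y-\zeta)},\qquad e^{-\zeta}\le1-\pi_1\le e^{-m(q)\zeta},\label{e:pi}\\
\E\phi(X_q)\le\E^\circ\left[e^{m(q-)\zeta}\phi(X_q)\right],\label{e:tilt}\\
p\,\Prob^\circ(y\in dt)\le\frac{Q(q,k)}{a\sqrt q}\,e^{-kt}dt .\label{e:dens}
\end{eqnarray}
\end{lemma}

\begin{proof}
By \eref{e:control}, $\zeta\to0$ as $x_1\to-\infty$ and $\zeta-y\to0$ as $x_1\to+\infty$. By convexity $\pi_1$ tends to $0$ and to $1$, respectively. Hence $\pi_1e^{k(\zeta-y)}\to1$ at $+\infty$, and $(1-\pi_1)e^{k\zeta}\to1$ at $-\infty$. The $x_1$-derivative of the first function has the sign of $\partial_1\pi_1-ka\pi_1(1-\pi_1)$, and that of the second has the opposite sign. By \eref{e:hess} this expression is non-negative for $k=m(q)$ and non-positive for $k=1$. This proves \eref{e:pi}.

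By Girsanov's theorem and \eref{e:pde}, the law of $X$ up to time $q$ has density $\exp\int_0^qm\,du$ with respect to Wiener measure. The same holds for $\Prob^\circ$ with $u^\circ$ in place of $u$. The ratio of the two densities is
\[
\exp\int_0^qm\,d\zeta=\exp\left(m(q-)\zeta_q-\int_{[0,q)}\zeta_r\,\mu(dr)\right).
\]
Since $\zeta\ge0$, this gives \eref{e:tilt}. Finally, under $\Prob^\circ$ weighted by $e^{ky}$, the variable $y$ given $U_q$ is Gaussian with variance $a^2q$. This gives \eref{e:dens}.
\end{proof}

The source of the instability is that an impurity responds very strongly to a jump of the profile across its freezing point.

\begin{lemma}\label{l:jump}
Let $m$ jump from $m_-$ to $m_+$ at $r\in I$, and let $\eta>0$. Every tuned impurity with $m_-+\eta\le\lambda(r)\le m_+-\eta$ has $\gamma_m'(r)\ge ca^2$. Here $c>0$ may also depend on $m_\pm$ and $\eta$.
\end{lemma}

\begin{proof}
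Let $\lambda=\lambda(r)$ and $v=\sqrt{2\ln n}=a\lambda\sqrt r$, and let $\xi$ be the maximum of $n$ independent standard Gaussians. From $U_r\ge a\max_{s\ge2}B_s(r)+\frac12a^2\int_r^1m$ we get $Q(r,\lambda)\le2\,\E e^{v(v-\xi)}$. The Gaussian tail bound gives
\[
\Prob(\xi\le v-t)\le\exp(-ce^{vt}/v),\qquad0\le t\le1 .
\]
The event $\xi\ge v-1$ thus contributes at most $1+\int_1^\infty e^{-cx/v}dx\le Cv$ to the expectation. Its complement contributes at most $C$, by the Cauchy-Schwarz inequality and $\E e^{2v(v-\xi)}\le e^{4v^2}$. Hence $Q(r,\lambda)\le Ca$.

Adding the two upper bounds in \eref{e:pi} gives $\zeta\le y_++(\ln2)/m_+$. From \eref{e:tilt} and \eref{e:dens} we now obtain
\[
p\,\Prob(y\in dt)\le Ce^{m_-t_+-\lambda t}dt .
\]
Since $\pi_1\le\min(1,e^{m_+y})$, it follows that $p\,\E[\pi_1;|y|>R]\le Ce^{-\eta R}\le1/2$ for a suitable constant $R$. By symmetry $p\,\E\pi_1=1$. On $|y|\le R$ the lower bounds in \eref{e:pi} give $\pi_1(1-\pi_1)^2\ge c$. Therefore, by \eref{e:hess},
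\[
\gamma'(r)\ge a^{-2}p\,\E H_{11}^2\ge m_+^2a^2p\,\E\,\pi_1^2(1-\pi_1)^2\ge ca^2 .
\]
\end{proof}

\begin{lemma}\label{l:infinite}
There is $\eta_0>0$, depending only on $\beta$ and $h$, with the following property. Dope the SK model with a mixture, with coefficients $\omega_j$, of impurity glasses of resolutions $L_j\to\infty$, where $\sum\omega_jL_j^2=\infty$. Then every step profile $m$ with $\int|m-\mb|<\eta_0$ has $\Lambda_m=-\infty$ at one of its atoms.
\end{lemma}

\begin{proof}
Fix $r_1<r_2$ in $I$. For small $\eta_0$, monotonicity gives
\[
\mb(q_-)<m(r_1)<m(r_2)<\mb(q_+-).
\]
Hence $m$ has a jump at some $r\in(r_1,r_2]$, with $[m_-,m_+]$ contained in $(\mb(q_-),\mb(q_+-))$. The range of the continuous function $q_*\mapsto\mb(q_*)\sqrt{q_*/r}$ on $I$ contains the latter interval. So Lemma~\ref{l:jump}, with $\eta=(m_+-m_-)/3$, applies to all impurities tuned to some interval $J\subset I$. For large $j$, these have weight at least $|J|/2$ in the $j$th glass. They contribute at least $c\,\epsilon\,\omega_jL_j^2$ to $\sum w\gamma'(r)$, with $c$ independent of $j$. The sum diverges.
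\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unstable}]
We mix the glasses $\mathcal{F}_{L_j}$ with $L_j=2^jL_0$ and $\omega_j=3\cdot4^{-j}$, $j\ge1$. Then $\sum\omega_jL_j^2=\infty$, while $M_\nu\le1+C\sum_j2^{j(\nu-4)}$ is finite for $2\le\nu<4$. Smaller $\nu$ follow since all lengths are at least $1$. The Lipschitz bound for the functional of the impurity glass gives
\[
(1-\epsilon)\left[\cP_{\rm SK}(m^K)-\cP_{\rm SK}(\mb)\right]\le\beta(f-f^K)+\epsilon\beta^2/2 .
\]
By compactness and the uniqueness of $\mb$, we have $\int|m^K-\mb|<\eta_0$ for small $\epsilon$ and large $K$. Lemma~\ref{l:infinite} applies.
\end{proof}

\section{Continuous solution of the doped model}

The impurities used so far may displace the optimal profile. One could therefore suspect that the discrete scheme behaves badly because its limit has become irregular. We now remove this possibility. At the same time we show that the bound $o(K^{-2})$ cannot be improved even for a fixed glass.

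\begin{theorem}\label{t:exact}
Let $h>0$ and $\beta$ lie strictly below the AT line. Let $0<\epsilon<1$, and let $s_K>0$ be any sequence tending to zero. There is an $\epsilon$-doped SK model with the following properties.
\begin{enumerate}
\item Its unique optimal profile is the profile $\mb$ of the SK model. Moreover $\Lambda_{\mb}\ge0$ everywhere on $[q_-,q_+]$, with equality almost everywhere.
\item $f-f^K\ge s_KK^{-2}$ for all large $K$.
\item $\Lambda_K=-\infty$ for all large $K$.
\end{enumerate}
\end{theorem}

\subsection{Response of a single impurity}

When the profile is $\mb$, the response $\gamma'$ of an impurity is concentrated within a distance of order $1/a$ from $q_*$. Its height is only of order $a$, in contrast with the order $a^2$ in Lemma~\ref{l:jump}.

\begin{lemma}\label{l:bump}
Fix $q_*\in I$, take $m=\mb$, and let $n\to\infty$ in \eref{e:tuned}. Then $\int_0^1\gamma'\to1$, and for all large $n$
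\[
\gamma'(q)\le Ca\,e^{-ca^2(q-q_*)^2},\qquad0\le q\le1 .
\]
In this lemma the constants also depend on $q_*$.
\end{lemma}

\begin{proof}
We apply \eref{e:low} with $r=q_*$. The term with the integral is bounded, because $\mb$ is Lipschitz near $q_*$. Hence
\begin{equation}\label{e:neg}
\E^\circ e^{-kU_{q_*}}\le C\exp\left[-ka^2\Psi_{\mb}(q_*)\right],\qquad0\le k\le2m_* .
\end{equation}
Choose $0<t_0\le1/2$ so that $[q_*-t_0,q_*+t_0]\subset I$ and $\mb\ge3m_*/4$ on this interval. For $q=q_*+t$ in it put $k=m_*(1-t/2)$.

By \eref{e:ito}, the drift of $e^{-kU}$ under $\Prob^\circ$ has the sign of $k-\mb$. It is non-negative on $[q,q_*]$ if $t<0$, and non-positive on $[q_*,q]$ if $t>0$. In both cases $\E^\circ e^{-kU_q}\le\E^\circ e^{-kU_{q_*}}$. Inserting \eref{e:neg} and \eref{e:tuned} into \eref{e:Q} we find
\begin{equation}\label{e:Qb}\fl\qquad
Q(q,k)\le C\exp\left\{\frac{a^2}2\left[(k-m_*)^2q_*+k\int_{q_*}^q(k-\mb)\right]\right\}\le Ce^{-a^2m_*^2t^2/16}.
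\end{equation}
Here we used $\int_{q_*}^q(m_*-\mb)\le0$, which bounds the square bracket by $m_*^2t^2(t-1)/4$.

From \eref{e:hess} we have $|H|^2\le|\cC|^2\le2a^4\sum_s\pi_s^2(1-\pi_s)^2$. Equations \eref{e:pi} and \eref{e:tilt} and the inequality $\zeta\ge y_+$ give
\[\fl\qquad
\gamma'(q)\le2a^2p\,\E^\circ e^{\mb(q)(2y-3\zeta)}\le2a^2p\,\E^\circ\min\left(e^{2\mb(q)y},e^{-\mb(q)y}\right)\le Ca\,Q(q,k).
\]
The last step uses \eref{e:dens} and $2\mb(q)-k\ge m_*/4$. With \eref{e:Qb} this proves the bound for $|t|\le t_0$.

At $t=-t_0$ we have $\mb\le k\le2\mb$, and in the same way
\[
\gamma=p\,\E\pi_1^2\le p\,\E^\circ\min(e^{2\mb y},e^{\mb y})\le Q\le Ce^{-ca^2}.
\]
At $t=t_0$ we have $0\le k\le\mb$, and
\[
1-\gamma=p\,\E\pi_1(1-\pi_1)\le p\,\E^\circ\min(e^{\mb y},1)\le Q\le Ce^{-ca^2}.
\]
Thus $\int\gamma'\to1$. The bound on $|H|^2$ also gives $\gamma'\le2a^2\min(\gamma,1-\gamma)$. As $\gamma$ increases, $\gamma'\le Ca^2e^{-ca^2}$ for $|t|\ge t_0$, which suffices after decreasing $c$.
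\end{proof}

\subsection{Stationarity equation and marginal stability}

We now regard the stationarity equation $\Gamma(q)=q$ as an equation for the concentrations, with the profile held equal to $\mb$.

\begin{lemma}\label{l:exact}
For every $L\ge L_0$ there is an impurity glass $\mathcal{E}_L$ of resolution $L$ whose functional is minimised by $\mb$. It has $\Lambda_{\mb}\ge0$ on $[0,1]$, with equality almost everywhere on $I$.
\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,1/2)$. We call a tuned impurity \emph{admissible} if $a\ge L$ and the integral of $\gamma'$ over $I\cap[q_*-\eta,q_*+\eta]$ is at least $1-\eta$. By Lemma~\ref{l:bump}, for each $q_*\in I$ this holds for all large $n$.

Let $g>0$ be continuous on $[0,1]$, and put $\omega=\frac12\int_Ig$. We claim that some finite sum $F=\sum w_\tau\gamma_\tau'$ over admissible species, with $w_\tau>0$ and $\sum w_\tau=\omega$, satisfies $F<g$ on $[0,1]$.

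Suppose not. Then the convex set of all such $F/g$ is disjoint from the open convex set $\{\phi\in C[0,1]:\max\phi<1\}$. By the Hahn-Banach theorem there is a probability measure $\sigma$ on $[0,1]$ such that
\[
\omega\int\frac{\gamma_\tau'}g\,d\sigma\ge1
\]
for every admissible $\tau$. Let $\sigma'$ be the density of the absolutely continuous part of $\sigma$. By Lemma~\ref{l:bump}, the functions $\gamma'$ with fixed $q_*$ form an approximate identity with a Gaussian majorant. By Lebesgue's differentiation theorem for measures, the left-hand side therefore tends to $\omega\sigma'(q_*)/g(q_*)$ as $n\to\infty$, for almost every $q_*\in I$. Hence $g\le\omega\sigma'$ almost everywhere on $I$. Integration gives $2\omega\le\omega$, a contradiction.

The function $F$ of the claim has $\int_IF\ge(1-\eta)\omega\ge\frac14\int_Ig$. We start from $g=1$ and repeatedly replace $g$ by $g-F$, which is again positive and continuous. This yields countably many species with $\sum w\gamma'\le1$ on $[0,1]$, and with equality almost everywhere on $I$.

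By admissibility their total weight is at most $|I|/(1-\eta)$, and $\sum w\gamma(q_-)\le2\eta$. For the same reason the weight tuned to an interval $J\subset I$ lies between $|J|-4\eta$ and $(|J|+2\eta)/(1-\eta)$. We add frozen spins of weight $w_0=q_--\sum w\gamma(q_-)$. For small $\eta$ we have $w_0>0$ and $W\le1$, and the resolution is $L$.

Now $\Gamma(q)=q$ on $I$, and $\Gamma$ is $1$-Lipschitz on $[0,1]$. Hence $\Gamma\ge q$ on $[0,q_-]$ and $\Gamma\le q$ on $[q_+,1]$. It follows that $\int(m-\mb)(\Gamma-q)\ge0$ for every profile $m$. By \eref{e:first} and convexity, $\mb$ is a minimiser.
\end{proof}

\subsection{Limit to infinitely many hierarchies}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Choose a strictly decreasing sequence $T_K\to0$ with $T_K\ge\sqrt{s_K}$, and put $\omega_j=(T_j-T_{j+1})/T_1$. Choose $L_j\ge C_0j$ with $\omega_jL_j^2\ge1$. We dope the SK model with the mixture of the glasses $\mathcal{E}_{L_j}$ with coefficients $\omega_j$.

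The profile $\mb$ minimises the functional of every component, and it is the only minimiser for the SK component. It is therefore the only optimal profile of the doped model. For the SK component $G$ is constant on $[q_-,q_+]$, so $\Lambda_{\mb}=G''=0$ there. Since $\Lambda$ is linear under mixing, Lemma~\ref{l:exact} completes the proof of (i).

Every component contributes a non-negative amount to $\cP(m^K)-\cP(\mb)$, and Lemma~\ref{l:stiff} applies to those with $j\ge K$. Hence
\[
\beta(f-f^K)\ge\frac{c\,\epsilon}{K^2}\sum_{j\ge K}\omega_j\ge\frac{c\,\epsilon\sqrt{s_K}}{T_1K^2},
\]
which gives (ii). Finally, $m^K\to\mb$ in $L^1$ by Theorem~\ref{t:upper} and uniqueness. Lemma~\ref{l:infinite} gives (iii).
\end{proof}

\section{Conclusions}

We determined the worst-case accuracy of the discrete RSB scheme for mean-field glasses with isotropic Gaussian pair couplings. A bound on the moment of order $\nu\in[2,4]$ of the spin lengths gives an error of order $K^{-\nu}$, and doped SK models below the AT line show that no better uniform bound holds. With only the second moment, which is needed to normalise the couplings, the error is $o(K^{-2})$ and no smaller rate holds for all glasses. The fourth moment is also the threshold for stability. When it is finite the instability of the optimal discrete solutions disappears in the limit. When only lower moments are finite it can be infinite for all large $K$.

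These results do not conflict with the expansion of \cite{JKR}, which concerns the pure SK model. They show that its conclusions cannot be inferred from the smoothness and marginal stability of the limit. The model of Theorem~\ref{t:exact} exists arbitrarily close to the AT line and has the order-parameter function of the SK model. Its optimal discrete profiles converge to that function, but their stability parameters do not converge to those of the continuous solution.

Our examples are tuned to one temperature and one field. Those of Theorems~\ref{t:unstable} and~\ref{t:exact} have unbounded spin lengths, as they must by Theorem~\ref{t:upper}. Two questions remain open here. The glasses of Theorem~\ref{t:lower} depend on $K$, and for $2<\nu<4$ we have not constructed a single glass with finite $M_\nu$ whose convergence exponent is $\nu$. We have also not proved that a finite fourth moment implies the rate $K^{-2}$ for the instability.

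\section*{References}
\begin{thebibliography}{99}
\bibitem{SK} Sherrington D and Kirkpatrick S 1975 \textit{Phys. Rev. Lett.} \textbf{35} 1792
\bibitem{Parisi} Parisi G 1980 \textit{J. Phys. A: Math. Gen.} \textbf{13} L115, 1101
\bibitem{Guerra} Guerra F 2003 \textit{Commun. Math. Phys.} \textbf{233} 1
\bibitem{Talagrand} Talagrand M 2006 \textit{Ann. Math.} \textbf{163} 221
\bibitem{AC} Auffinger A and Chen W-K 2015 \textit{Commun. Math. Phys.} \textbf{335} 1429
\bibitem{Lopatto} Lopatto P 2026 Parisi measure of the Sherrington-Kirkpatrick model with external field, arXiv:2610.00127
\bibitem{AT} de Almeida J R L and Thouless D J 1978 \textit{J. Phys. A: Math. Gen.} \textbf{11} 983
\bibitem{JKR} Jani\v{s} V, Kl\'{\i}\v{c} A and Ringel M 2007 Replica-symmetry breaking: discrete and continuous schemes in the Sherrington-Kirkpatrick model, arXiv:0711.3384
\bibitem{OS} Oppermann R and Schmidt M J 2008 \textit{Phys. Rev. E} \textbf{78} 061124
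\bibitem{ABMM} Aspelmeier T, Billoire A, Marinari E and Moore M A 2008 \textit{J. Phys. A: Math. Theor.} \textbf{41} 324008
\bibitem{AL} Aronow P M and Lopatto P 2026 Replica symmetry breaking at arbitrary depth, arXiv:2609.05317
\bibitem{Derrida} Derrida B 1981 \textit{Phys. Rev. B} \textbf{24} 2613
\bibitem{GKS} Gross D J, Kanter I and Sompolinsky H 1985 \textit{Phys. Rev. Lett.} \textbf{55} 304
\bibitem{DG} Derrida B and Gardner E 1986 \textit{J. Phys. C: Solid State Phys.} \textbf{19} 2253
\bibitem{BK} Bovier A and Kurkova I 2004 \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{40} 481
\bibitem{ACprop} Auffinger A and Chen W-K 2015 \textit{Probab. Theory Relat. Fields} \textbf{161} 817
\bibitem{JT} Jagannath A and Tobasco I 2016 \textit{Proc. Amer. Math. Soc.} \textbf{144} 3135
\bibitem{Chen} Chen H-B 2023 Self-overlap correction simplifies the Parisi formula for vector spins, arXiv:2303.16284; the theorem is restated as equation (1.3) of arXiv:2311.09880
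\bibitem{Toninelli} Toninelli F L 2002 \textit{Europhys. Lett.} \textbf{60} 764
\end{thebibliography}

\end{document}
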